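\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\def\real{\mathbb R}
\def\cH{\mathcal H}
\def\cS{\mathcal S}
\def\tr{\mathrm{tr}}
\def\aker{\alpha_{\rm ker}}
\def\aopt{\alpha_{\rm opt}}
\def\Lker{\Lambda_{\rm ker}}
\def\Lopt{\Lambda_{\rm opt}}

\title{\bf The Price of Kernel Smoothing in High-Dimensional Dynamic Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal eigenvector that moves with time is usually estimated by smoothing the sample covariance with a kernel and diagonalizing the result. Rates of convergence do not tell us which kernel is best, or whether this recipe wastes data. We answer both questions at the threshold of recovery, in a one-component model of repeated measurements whose dimension is proportional to the sample size. Under common and irregular designs, we find the limiting accuracy of nonnegative kernels, construct the kernel that needs the fewest observations, and prove that no function of a smoothed covariance matrix needs fewer. We then find the threshold for arbitrary estimators, and attain it by a penalized fit of the whole eigenvector curve. For every stationary motion with square integrable correlation, observed at uniform random times over many correlation lengths, the best kernel needs at least $3\sqrt3/4\approx1.30$ times the optimal sample size. This constant comes from the sharp Hausdorff--Young inequality and is attained only by Gaussian correlation functions. For an Ornstein--Uhlenbeck motion the factor is $4/3$, and the best kernel is built from a squared hyperbolic secant. Dependence within subjects multiplies the loss by a further explicit factor.
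\end{abstract}

\section{Introduction}

Dynamic principal component analysis (DPCA) describes a vector-valued process through the leading eigenvectors of its covariance matrix at each time \citep{BJS}. For high-dimensional repeated measurements, \citet{HY} start from a reconstruction error integrated over time, and note that in the population it splits into one eigenvalue problem for each time point. Accordingly, they pool nearby observations into a kernel-smoothed covariance matrix and extract its leading eigenvectors. They obtain rates of convergence under sparsity, and caution that the unpenalized estimator may be inconsistent when the dimension $p$ is comparable to the sample size. Rates, including those for drifting subspaces in \citet{BJSY}, do not distinguish one reasonable kernel from another. We therefore ask: \emph{which kernel is best, and how much is lost by smoothing first and diagonalizing afterwards?}

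In the static problem there is a sharp way to pose such a question. When the sample size is $\alpha p$, the leading sample eigenvector is asymptotically orthogonal to the truth below a critical value of $\alpha$, and correlated with it above that value \citep{BBP,Paul,BGN}. With Gaussian noise and an unstructured eigenvector, no method has a lower threshold \citep{PWBM}. In this sense static PCA wastes nothing. \citet{HYFB} found the optimal weights for samples of unequal quality that share their principal directions. In DPCA the direction changes from sample to sample, and the directions may span a space of unbounded dimension.

Two other lines of work are close to ours. For finitely many views with correlated spikes, sharp thresholds and optimal algorithms were obtained by \citet{Li} and \citet{DHL} for two Wigner or Wishart matrices, and by \citet{YSL} for any fixed number of Wigner matrices. In index models for regression, \citet{MM} optimized the weights of a spectral method by a change of variables and the Cauchy--Schwarz inequality. \citet{KZM} extended this to several indices, where the threshold for scalar weights is a maximum over directions; see \citet{KMP} for matrix-valued weights. We borrow the optimization device from the second line of work and the form of the optimal estimator from the first.

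This article makes three contributions. First, we compute the accuracy of kernel-smoothed PCA, and show that its best threshold is determined by an $L^4$ norm on the reproducing kernel Hilbert space of the eigenvector curve. The lower bound covers signed kernels and every function of the smoothed matrix, not only its leading eigenvectors. Second, we determine the threshold over all estimators. This extends the two-view Wishart threshold to any number of views, to a continuum of random observation times, and to scores that are correlated within subjects. Third, and this is the main result, we compare the two thresholds. For stationary motions their ratio is at least $3\sqrt3/4$, and it has no upper bound. Thus the reduction of DPCA to pointwise problems, which is exact in the population, has a cost in the sample that no kernel can remove. To our knowledge neither the optimal kernel nor this cost has been identified before.

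Section~\ref{sec:model} describes the model and the estimators. Section~\ref{sec:theory} states the results, and Section~\ref{sec:ex} works out examples. Auxiliary lemmas and all proofs are in the Appendix.

\section{Dynamic principal component analysis without sparsity}\label{sec:model}

\subsection{Smoothed covariance matrices}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius or Hilbert--Schmidt norm, and $\preceq$ for the positive semidefinite order. An event holds with high probability (w.h.p.) if its probability tends to one.

Each of $n$ subjects is measured at $m$ times in $[0,1]$, and we observe the times and
\begin{equation}\label{model}
y_{il}=\xi_i(t_{il})\,u(t_{il})+\epsilon_{il}\in\real^p,\qquad i\le n,\quad l\le m .
\end{equation}
Here $u(t)$ is a deterministic unit vector and $\epsilon_{il}\sim N(0,I_p)$. The scores $\xi_i$ are centered Gaussian processes with a measurable covariance $c(s,t)$, whose diagonal $\lambda(t)=c(t,t)$ is continuous and positive. The errors, the score processes and the times are all independent. The covariance at time $t$ is $I_p+\lambda(t)u(t)u(t)^\top$, so \eqref{model} is the model of \citet{HY} with one Gaussian component and mean zero. We allow both uncorrelated scores, $c(s,t)=0$ for $s\ne t$, and scores that are constant in time.

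For a bounded measurable weight function $w$ on $[0,1]$, the smoothed covariance matrix is
\[
S_w=p^{-1}\sum_{i,l}w(t_{il})\,y_{il}y_{il}^\top ,
\]
and $\hat u_w$ denotes a leading unit eigenvector. The function $w$ encodes the target time, the bandwidth and the shape of the kernel. For instance, local linear smoothing at $t$ uses $w(s)=K\{(s-t)/h\}\{\beta_0+\beta_1(s-t)\}$.

\subsection{Fitting the whole curve}

For comparison, we keep the integrated criterion and add a penalty. Given a map $\phi$ from $[0,1]$ to the unit sphere of $\real^r$, consider curves $v(t)=V\phi(t)$ with $V\in\real^{p\times r}$. Put $C_i=(c(t_{il},t_{ik}))_{l,k\le m}$ and $s_i(V)=(v(t_{il})^\top y_{il})_{l\le m}$, and define
\begin{equation}\label{global}
\hat V\in\arg\max_{V\neq0}\ \frac{\sum_i s_i(V)^\top C_i(I_m+C_i)^{-1}s_i(V)}{\sum_{i,l}\lambda(t_{il})\|v(t_{il})\|^2+p\|V\|_F^2},
\qquad \hat u(t)=\frac{\hat V\phi(t)}{\|\hat V\phi(t)\|},
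\end{equation}
with $\hat u(t)$ an arbitrary unit vector when $\hat V\phi(t)=0$. This is one generalized eigenvalue problem of order $pr$. For the map $\phi$ used below, $\|V\|_F^2$ is a roughness penalty, placed in the denominator as in \citet{S96}. The weights are analogues of those obtained by linearizing message passing in \citet{YSL} and \citet{DHL}.

\section{Theoretical results}\label{sec:theory}

The following conditions are in force throughout.

\begin{assumption}
The number $m$ is fixed, $p\to\infty$, and $N=nm$ satisfies $N/p\to\alpha\in(0,\infty)$.
\end{assumption}

\begin{assumption}
Under the common design, $t_{il}=t_l$ for fixed distinct $t_1,\dots,t_m$, and $\nu$ is the uniform law on these points. Under the irregular design, the $t_{il}$ are independent with a law $\nu$ that has a positive density on $[0,1]$.
\end{assumption}

\begin{assumption}\label{as:rho}
The curve $u$ is measurable, and $u(s)^\top u(t)\to\rho(s,t)$ uniformly as $p\to\infty$, where $\rho$ is continuous.
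\end{assumption}

Assumption~\ref{as:rho} fixes the shape of the curve and leaves its position in $\real^p$ free. Every continuous correlation function $\rho$ can occur. Let $\cH$ be its reproducing kernel Hilbert space and $\rho_t=\rho(t,\cdot)$, so that $f(t)=\langle f,\rho_t\rangle$.

We call an estimator \emph{informative} if $\int\{\hat u(t)^\top u(t)\}^2d\nu(t)\ge\eta$ w.h.p.\ for some $\eta>0$. Lower bounds are stated in the \emph{rotated model}, where $u$ is replaced by $Ou$ for an unobserved Haar orthogonal matrix $O$. They therefore hold in the minimax sense over curves of the given shape, and at every such curve for rotation equivariant estimators.

Two constants govern the problem:
\begin{align}
\Lker&=\max_{\|f\|_{\cH}=1}\int\lambda^2f^4\,d\nu,\label{Lker}\\
\Lopt&=\max_{\|A\|_F=1}\ \frac1m\,E\sum_{l,k=1}^m c(t_{1l},t_{1k})^2\,a(t_{1l})\,a(t_{1k}),\qquad a(t)=\langle\rho_t,A\rho_t\rangle,\label{Lopt}
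\end{align}
where $A$ runs over self-adjoint operators on $\cH$. Both maxima exist by weak compactness and dominated convergence. Replacing $A$ by $|A|$ shows that we may take $A\succeq0$. The choice $A=f\otimes f$ gives $\Lker\le\Lopt$. We set $\aker=1/\Lker$ and $\aopt=1/\Lopt$.

\subsection{The threshold of kernel smoothing}

For a bounded function $\psi$, define a compact operator on $\cH$ by
\[
T_\psi=\alpha\int\lambda(s)\psi(s)\,\rho_s\otimes\rho_s\,d\nu(s),\qquad\text{so that}\quad \langle f,T_\psi f\rangle=\alpha\int\lambda\psi f^2d\nu .
\]

\begin{theorem}\label{thm:acc}
Let $w\ge0$ have $\nu$-essential supremum $w_+>0$. For $0<\gamma<1/w_+$ put $\psi_\gamma=\gamma w/(1-\gamma w)$, and let $\tau_+=\sup\{\|T_{\psi_\gamma}\|:\alpha\int\psi_\gamma^2d\nu<1\}$. For each $t$, the following limits hold in probability.

(1) If $\tau_+<1$, then $\{\hat u_w^\top u(t)\}^2\to0$.

(2) If $\tau_+>1$, there is a unique $\psi=\psi_\gamma$ with $\|T_\psi\|=1$. If the eigenvalue $1$ of $T_\psi$ is simple, with unit eigenfunction $f$, then
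\begin{equation}\label{overlap}
\{\hat u_w^\top u(t)\}^2\to f(t)^2\,\frac{1-\alpha\int\psi^2d\nu}{1+\alpha\int\lambda\psi^2f^2d\nu}.
\end{equation}
\end{theorem}

The factor $f(t)^2\le1$ is the effect of smoothing bias, and the fraction is the effect of noise. If $u$, $\lambda$ and $w$ are constant, then $f=1$ and $\psi=1/(\alpha\lambda)$, which gives the formula of \citet{Paul}. We next optimize over $w$.

\begin{theorem}\label{thm:ker}
(1) Let $\alpha>\aker$, let $f_*$ attain \eqref{Lker}, and put
\begin{equation}\label{wstar}
w_*(s)=\frac{\lambda(s)f_*(s)^2}{\alpha/\aker+\lambda(s)f_*(s)^2}.
\end{equation}
Then \eqref{overlap} holds for $w_*$ with $f=f_*$ and $\psi=(\aker/\alpha)\lambda f_*^2$. Its numerator is $1-\aker/\alpha$, so $\hat u_{w_*}$ is informative.

(2) Let $\alpha<\aker$, and let $w$ be any bounded measurable function, possibly signed. In the rotated model, every unit vector $\hat u$ computed from $S_w$ satisfies $E\{\hat u^\top Ou(t)\}^2\to0$ for each $t$.

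(3) Let $\alpha<\aker$ and $\varepsilon>0$, and let $\mathcal W$ be a set of weight functions that is compact in the supremum norm. Then $\sup|v^\top u(t)|\to0$ in probability, where the supremum is over $t\in[0,1]$, $w\in\mathcal W$ and unit eigenvectors $v$ of $S_w$ with eigenvalue outside $(-\varepsilon,\varepsilon)$.
\end{theorem}

By part (2), the information is lost when $S_w$ is formed, and no later processing of that matrix restores it. Part (3) allows the weights to depend on the data. In particular, for a continuous kernel, cross-validation over a compact range of positive bandwidths does not help.

\begin{remark}
Near the threshold, the shape \eqref{wstar} is forced. In Theorem~\ref{thm:acc}(2) we have $\alpha\int\lambda\psi f^2d\nu=1$ and $\alpha\int\psi^2d\nu<1$. Hence $\int\lambda^2f^4d\nu>1/\alpha$ and $\alpha\int(\psi-\lambda f^2)^2d\nu<\alpha/\aker-1$. As $\alpha\downarrow\aker$, the function $f$ must nearly attain \eqref{Lker}, and $\psi$ must be close to $\lambda f^2$.
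\end{remark}

\subsection{The threshold of arbitrary estimators}

\begin{theorem}\label{thm:opt}
(1) If $\alpha<\aopt$, then in the rotated model every unit vector $\hat u$ computed from all the data, with knowledge of $\rho$ and $c$, satisfies $E\{\hat u^\top Ou(t)\}^2\to0$ for each $t$.

(2) If $\alpha>\aopt$, then \eqref{global} is informative when $\phi$ is the finite-dimensional approximation of $t\mapsto\rho_t$ in Lemma~\ref{lem:fin}, with a sufficiently small fixed tolerance. Under the common design, a fixed subset of the grid points may have to be discarded first.
\end{theorem}

For the common design with $m=2$ and uncorrelated scores, $\alpha=\aopt$ reads
\[
(1-\alpha\lambda_1^2/2)(1-\alpha\lambda_2^2/2)=(\alpha\lambda_1\lambda_2/2)^2\rho(t_1,t_2)^4,\qquad \lambda_l=\lambda(t_l),
\]
which is the threshold in \citet{Li} and \citet{DHL}.

Formulas \eqref{Lker} and \eqref{Lopt} show two sources of loss. Smoothing restricts $A$ to rank one, because it fits one direction to all times in the window. It also drops the terms with $l\ne k$, because $S_w$ does not record which measurements belong to the same subject.

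\subsection{The price of smoothing}

Let $\varrho\in L^2(\real)$ be a real, continuous, positive definite function with $\varrho(0)=1$. Let $\cH_\varrho$ be the reproducing kernel Hilbert space of $\varrho(x-y)$ on $\real$, and define
\[
e(\varrho)=\sup_{\|f\|_{\cH_\varrho}=1}\int_\real f^4\,dx\bigg/\int_\real\varrho^2\,dx .
\]

\begin{theorem}\label{thm:price}
Consider the irregular design with $\nu$ uniform, $\lambda$ constant and $\rho(s,t)=\varrho\{(s-t)/\ell\}$. Let $\kappa\in[0,1]$ be the norm of the integral operator with kernel $c(s,t)^2/\lambda^2$ on $L^2[0,1]$. Then, as $\ell\to0$,
\[
\aopt\sim\Big[\{1+(m-1)\kappa\}\,\lambda^2\ell\int\varrho^2dx\Big]^{-1},
\qquad
\frac{\aker}{\aopt}\to\frac{1+(m-1)\kappa}{e(\varrho)} .
\]
For every $\varrho$,
\begin{equation}\label{bab}
e(\varrho)\le\frac{4}{3\sqrt3}=0.7698\ldots,
\end{equation}
with equality if and only if $\varrho(x)=\exp(-bx^2)$ for some $b>0$. Moreover, $\inf_\varrho e(\varrho)=0$.
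\end{theorem}

Even the best kernel thus forfeits at least $23\%$ of the observations. For every $\alpha\in(\aopt,\aker)$, each smoothed covariance matrix is useless while \eqref{global} is informative. This differs from nonparametric regression, where a roughness penalty is asymptotically equivalent to a kernel \citep{S84}. Uncorrelated scores have $\kappa=0$. Scores that are constant in time, as in the simulations of \citet{HY}, have $\kappa=1$, and the loss is then multiplied by $m$.

For fixed $m$, a large loss requires a curve that explores many dimensions.

\begin{proposition}\label{prop:rank}
Under either design, if $\dim\cH=r<\infty$, then $\aker/\aopt\le m(r+2)/3$.
\end{proposition}

\section{Examples}\label{sec:ex}

We first take $\varrho(x)=e^{-|x|}$. This is the limiting shape when $u$ is a normalized vector of independent Ornstein--Uhlenbeck processes.

\begin{corollary}\label{cor:ou}
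In the setting of Theorem~\ref{thm:price}, let $\varrho(x)=e^{-|x|}$. Then $e(\varrho)=3/4$. Fix $t\in(0,1)$, $k>0$ and $\bar\alpha=\alpha\ell$, and let
\[
w(s)=\Big[1+\frac{2\bar\alpha\lambda}{1+k}\cosh^2\Big\{\frac{k(s-t)}{\ell}\Big\}\Big]^{-1}.
\]
For all small $\ell$, the limit of $\{\hat u_w^\top u(t)\}^2$ is positive if $\bar\alpha\lambda^2>(1+k)^2/(3k)$, and is zero if the strict inequality is reversed.
\end{corollary}

The bandwidth here is $\ell/k$. The choice $k=1$ attains the best threshold over all kernels, $\bar\alpha\lambda^2=4/3$. A bandwidth that is too large or too small makes the estimate orthogonal to the truth. By contrast, the curve estimator \eqref{global} needs only $\bar\alpha\lambda^2>1$ for uncorrelated scores, and $\bar\alpha\lambda^2>1/m$ for constant scores.

Next take the rotation $u(t)=(\cos2\pi t,\sin2\pi t,0,\dots,0)^\top$, with constant scores and the uniform irregular design. Here $\Lker=3\lambda^2/8$, and $A=I_2/\sqrt2$ gives $\Lopt\ge m\lambda^2/2$. So Proposition~\ref{prop:rank} holds with equality, and $\aker/\aopt=4m/3$.

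Finally we compare designs. Suppose that $\lambda$ is constant and $\rho(s,t)$ is a $1$-periodic function of $s-t$. Translations modulo one preserve the norm of $\cH$, and
\[
\int_0^1f^4dt=\int_0^1\frac1m\sum_{l}f(t_l+x)^4\,dx .
\]
Hence $\aker$ for any common grid is at most $\aker$ for the uniform irregular design. The irregular design has the better rate in \citet{HY} when $m$ is small, but for the onset of recovery the order is reversed.

\section{Concluding remarks}

We have determined the sample size at which kernel-smoothed PCA begins to recover a moving eigenvector, the kernel that minimizes it, and the factor by which it exceeds the best possible value. The results concern dense eigenvectors and do not conflict with rates proved under sparsity.

We assumed one component, a known mean and isotropic Gaussian noise, and we did not treat the critical points themselves. Both \eqref{global} and \eqref{wstar} use model parameters, so adaptation remains to be studied. The kernel \eqref{wstar} optimizes the threshold, and we do not claim that it maximizes \eqref{overlap} far above the threshold.

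\appendix
\section*{Appendix}
\section{Auxiliary lemmas}

We index the pairs $(i,l)$ by $j\le N$. Let $Y$ be the $p\times N$ data matrix, and let $C=\mathrm{diag}(C_1,\dots,C_n)$, which has bounded norm. The letter $L$ denotes constants that depend on neither $p$ nor the tolerance $\delta$ below.

\begin{lemma}\label{lem:fin}
For $\delta\in(0,1)$ there are an integer $r$, a continuous map $\phi$ into the unit sphere of $\real^r$ and an isometry $J:\real^r\to\cH$, all depending only on $\rho$ and $\delta$, such that $\sup_t\|J\phi(t)-\rho_t\|_{\cH}\le\delta$. For large $p$ there is also $U\in\real^{p\times r}$ with $U^\top U=I_r$ and $\sup_t\|U\phi(t)-u(t)\|\le\delta$.
\end{lemma}

\begin{proof}
By compactness, choose linearly independent $\rho_{s_1},\dots,\rho_{s_r}$ whose span is within $\delta/3$ of every $\rho_t$. An orthonormal basis $\sum_kb_{ik}\rho_{s_k}$, $i\le r$, of the span defines $J$. Let $\phi(t)=J^*\rho_t/\|J^*\rho_t\|$, so that the first error is at most $2\delta/3$. Let $\tilde U$ have columns $\sum_kb_{ik}u(s_k)$. Assumption~\ref{as:rho} gives $\tilde U^\top\tilde U\to I_r$ and $\|\tilde U\phi(t)-u(t)\|\to\|J\phi(t)-\rho_t\|_{\cH}$ uniformly. Take $U=\tilde U(\tilde U^\top\tilde U)^{-1/2}$.
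\end{proof}

A superscript $\phi$ indicates that $u$ is replaced by $U\phi$ in \eqref{model}. Since $\sum_j\xi_j^2\le Lp$ w.h.p., we have w.h.p.
\begin{equation}\label{approx}
\|Y\|\le L\sqrt p,\qquad\|Y-Y^\phi\|_F\le L\delta\sqrt p,\qquad\|S_w-S_w^\phi\|\le L\delta .
\end{equation}
Complete $U$ to an orthogonal matrix $(U,U_\perp)$, and put $Y_U=U^\top Y^\phi$ and $Z=U_\perp^\top Y^\phi$. The matrix $Z$ has independent standard normal entries, and is independent of $Y_U$ and the times. Let $W=\mathrm{diag}(w_j)$ with $w_j=w(t_j)$, and $S_0=p^{-1}ZWZ^\top$. The next lemma collects published facts about $S_0$.

\begin{lemma}\label{lem:mp}
(a) \citep{SB} The spectral distribution of $S_0$ converges in probability to a law $\mu$. For $\mathrm{Im}\,z>0$, its transform $g=g(z)=\int(z-x)^{-1}d\mu(x)$ satisfies
\begin{equation}\label{mp}
z=\theta(g),\qquad \theta(\gamma):=\frac1\gamma+\alpha\int\frac{w}{1-\gamma w}\,d\nu .
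\end{equation}
(b) \citep{SC,BS} Let $w\ge0$ and $w_+>0$. Put $\gamma_+=\sup\{\gamma\in(0,1/w_+):\theta'(\gamma)<0\}$ and $\theta_+=\lim_{\gamma\uparrow\gamma_+}\theta(\gamma)$. Then $\theta_+$ is the right end of the support of $\mu$, and $\|S_0\|\to\theta_+$ in probability. The map $g:(\theta_+,\infty)\to(0,\gamma_+)$ is the inverse of $\theta$.
\end{lemma}

We write $\psi_g=gw/(1-gw)$ also for complex $g$. From \eqref{mp},
\begin{equation}\label{ident}
\begin{gathered}
-\gamma^2\theta'(\gamma)=1-\alpha\int\psi_\gamma^2d\nu,\qquad zg=1+\alpha\int\psi_g\,d\nu,\\
\mathrm{Im}\,z=\frac{|\mathrm{Im}\,g|}{|g|^2}\Big(1-\alpha\int|\psi_g|^2d\nu\Big).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:res}
For bounded measurable $w$, $t\in[0,1]$ and $\mathrm{Im}\,z>0$, in probability
\[
u(t)^\top(z-S_w)^{-1}u(t)\to G_t(z):=g\,\langle\rho_t,(I-T_{\psi_g})^{-1}\rho_t\rangle .
\]
Hence the spectral measure $\mu_{t,p}$ of $S_w$ at the vector $u(t)$ converges weakly in probability to the law $\mu_t$ with transform $G_t$.
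\end{lemma}

\begin{proof}
The Schur complement formula gives
\[
U^\top(z-S_w^\phi)^{-1}U=(z-p^{-1}Y_UMY_U^\top)^{-1},\qquad M=W+p^{-1}WZ^\top(z-S_0)^{-1}ZW,
\]
where $\|M\|=O_p(1)$. Given $Z$ and the times, $Y_U$ is centered Gaussian with a covariance of bounded norm. So the entries of $p^{-1}Y_UMY_U^\top$ have conditional variance $O(p^{-2}\|M\|_F^2)=O_p(1/p)$. The conditional mean is
\[
p^{-1}\sum_jM_{jj}(I_r+\lambda_j\phi_j\phi_j^\top)+p^{-1}\sum_{j\ne k}M_{jk}C_{jk}\phi_j\phi_k^\top,
\]
where $\lambda_j=\lambda(t_j)$ and $\phi_j=\phi(t_j)$. Multiplying the columns $Z_j$ of $Z$ by independent random signs preserves the law of $Z$, and multiplies $M_{jk}$ by the product of the $j$th and $k$th signs. Averaging over the signs, the second sum has mean square $O(p^{-2}\|M\|_F^2)$ and is negligible.

By the Sherman--Morrison formula, $M_{jj}(1-w_jq_j)=w_j$, where $q_j=p^{-1}Z_j^\top(z-S_0^{(j)})^{-1}Z_j$ and $S_0^{(j)}$ omits column $j$. Given the other columns, $q_j$ has variance $O(1/p)$, and its mean is within $O(1/p)$ of $p^{-1}\tr(z-S_0)^{-1}$. Thus $\max_jE|q_j-g|\to0$. Moreover,
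\[
M_{jj}-\frac{w_j}{1-gw_j}=\frac{M_{jj}w_j(q_j-g)}{1-gw_j},
\]
and $|1-gw_j|$ is bounded below because $g$ is not real. The law of large numbers and \eqref{mp} now yield
\begin{equation}\label{schur}
z-p^{-1}Y_UMY_U^\top\to z-\alpha\int\frac{w}{1-gw}(I_r+\lambda\phi\phi^\top)\,d\nu=g^{-1}(I_r-T^\phi_{\psi_g}),
\end{equation}
where $T^\phi_\psi=\alpha\int\lambda\psi\,\phi\phi^\top d\nu$.

Since $\mathrm{Im}\{w/(1-gw)\}\le0$, the middle expression has imaginary part at least $(\mathrm{Im}\,z)I$. Its inverse therefore has norm at most $1/\mathrm{Im}\,z$. The same holds on $\cH$ with $J\phi(s)$ or $\rho_s$ in place of $\phi(s)$. As $\|JT^\phi_{\psi_g}J^*-T_{\psi_g}\|\le L\delta$, the lemma follows from \eqref{approx} and the resolvent identity on letting $\delta\to0$.
\end{proof}

\begin{lemma}\label{lem:haar}
If $R$ is a Haar orthogonal matrix of order $p$ and $F$ is symmetric of rank at most $k\le p$, then $Ee^{\tr(RF)}\le\exp\{(p+k+1)\|F\|_F^2/(2p^2)\}$.
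\end{lemma}

\begin{proof}
Let $V\in\real^{p\times k}$ have orthonormal columns whose span contains the range of $F$. Then $\tr(RF)=\langle RV,FV\rangle$. A standard Gaussian $p\times k$ matrix can be written as $RVH^{1/2}$, with $H$ Wishart and independent of $R$. By invariance, $EH^{1/2}=bI_k$. Jensen's inequality gives $Ee^{\langle RV,FV\rangle}\le\exp\{\|F\|_F^2/(2b^2)\}$. A uniformly chosen eigenvalue $x$ of $H$ has $Ex^{1/2}=b$, $Ex=p$ and $Ex^2=p(p+k+1)$. H\"older's inequality gives $(Ex)^3\le b^2Ex^2$, that is, $b^2\ge p^2/(p+k+1)$.
\end{proof}

The last lemma is Corollary~2.3 of \citet{BCSH}, combined with the formula of \citet{Lehner}, which is their equation~(1.6). By convexity, real matrices suffice in the infimum.

\begin{lemma}\label{lem:free}
Let $X$ be a real symmetric matrix of order $O(p)$ with jointly Gaussian entries, and let $\cS(\Gamma)=E\{(X-EX)\Gamma(X-EX)\}$. Suppose that $\|\cS(I)\|=O(1)$, and that the covariance matrix of the entries of $X$ has norm $O(1/p)$. Then, with an error that is uniform in $EX$,
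\[
\lambda_{\max}(X)=\inf_{\Gamma\succ0}\lambda_{\max}\{EX+\Gamma^{-1}+\cS(\Gamma)\}+o_p(1).
\]
\end{lemma}

\section{Proofs of main results}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
The function $\tau(\gamma)=\|T_{\psi_\gamma}\|$ is continuous and increases strictly from zero. By \eqref{ident}, it tends to $\tau_+$ as $\gamma\uparrow\gamma_+$. The transform $G_t$ is analytic near every $x>\theta_+$ for which $1$ is not an eigenvalue of $T_{\psi_{g(x)}}$, and it is real on the axis there. So $\mu_t$ has no mass near such an $x$.

(1) Here $|G_t(x)|\le\gamma_+/(1-\tau_+)$ for all $x>\theta_+$. Thus $\mu_t$ has no atom at $\theta_+$, and $\mu_t([\theta_+,\infty))=0$. For every $\varepsilon>0$, interlacing, Lemma~\ref{lem:mp} and \eqref{approx} give $\lambda_{\max}(S_w)\ge\theta_+-\varepsilon$ w.h.p. On that event $\{\hat u_w^\top u(t)\}^2\le\mu_{t,p}([\theta_+-\varepsilon,\infty))$. Let $p\to\infty$ and then $\varepsilon\to0$.

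(2) Let $\tau(\gamma)=1$ and $x_0=\theta(\gamma)>\theta_+$. Choose $x\in(\theta_+,x_0)$ such that the second eigenvalue of $T_{\psi_{g(x)}}$ is below one. The same is true of $T^\phi_{\psi_{g(x)}}$ for small $\delta$. Since $\|S_0\|\to\theta_+$, the left side of \eqref{schur} is w.h.p.\ Lipschitz near $z=x$ with a bounded constant, so \eqref{schur} also holds at $z=x$. As $x-S_0\succ0$, additivity of inertia under Schur complements shows that $S_w^\phi$ has at most one eigenvalue in $[x,\infty)$. Fix $x'\in(x,x_0)$. By \eqref{approx}, $S_w$ has w.h.p.\ at most one eigenvalue above $x'$.

On $(x,\infty)$, the only possible mass of $\mu_t$ is an atom at $x_0$, equal to the residue of $G_t$. Perturbation of a simple eigenvalue gives this residue as $-\gamma\theta'(\gamma)f(t)^2/\tau'(\gamma)$. Since $\gamma\,\partial_\gamma\psi=\psi+\psi^2$, it also gives
\[
\gamma\tau'(\gamma)=\alpha\int\lambda(\psi+\psi^2)f^2d\nu=1+\alpha\int\lambda\psi^2f^2d\nu .
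\]
By \eqref{ident}, the residue is the right side of \eqref{overlap}. Hence $\{\hat u_w^\top u(t)\}^2\,1\{\lambda_{\max}(S_w)>x'\}$ converges to that value. Applying this at a point where $f\ne0$ shows that the indicator equals one w.h.p.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ker}]
(1) For $w_*$ and $\gamma=1$ we have $\psi=\lambda f_*^2/(\alpha\Lker)$ and $\alpha\int\psi^2d\nu=\aker/\alpha<1$. For unit $f$, the Cauchy--Schwarz inequality gives
\[
\langle f,T_\psi f\rangle=\Lker^{-1}\int\lambda^2f_*^2f^2d\nu\le1,
\]
with equality exactly when $f^2=f_*^2$ holds $\nu$-almost everywhere. So $\|T_\psi\|=1$ and $\tau_+>1$. If a unit $f\perp f_*$ also had eigenvalue one, then both $f^2$ and $(f+f_*)^2/2$ would equal $f_*^2$. This would force $f_*=0$ almost everywhere. The eigenvalue is therefore simple, and Theorem~\ref{thm:acc} applies.

For the other parts, put $\beta=(\alpha/\aker)^{1/2}<1$. By \eqref{ident}, $\alpha\int|\psi_g|^2d\nu<1$ whenever $\mathrm{Im}\,z>0$. For a complex unit vector $f$, splitting $|f|^2$ into the squares of the real and imaginary parts gives $\int\lambda^2|f|^4d\nu\le\Lker$. Hence, for complex unit vectors $f$ and $h$,
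\[
|\langle h,T_{\psi_g}f\rangle|\le\frac\alpha2\int|\psi_g|\,\lambda\,(|f|^2+|h|^2)\,d\nu\le\beta .
\]
Together with the formula for $zg$ in \eqref{ident}, this yields, for every $w$ and $t$,
\begin{equation}\label{key}
|G_t(z)|\le\frac{|g(z)|}{1-\beta}\le\frac{1+\sqrt\alpha}{(1-\beta)|z|}.
\end{equation}

(3) If $S_wv=xv$, then $\{v^\top u(t)\}^2\le\eta\,|u(t)^\top(x+\mathrm i\eta-S_w)^{-1}u(t)|$ for every $\eta>0$. For fixed $\eta$, the right side is asymptotically equicontinuous in $(w,x,t)$, by \eqref{approx} and Assumption~\ref{as:rho}. Also $|x|\le L$ w.h.p. Applying Lemma~\ref{lem:res} and \eqref{key} on a finite net bounds the supremum of $\{v^\top u(t)\}^2$ by $L\eta/\varepsilon+o_p(1)$. Let $\eta\to0$.

(2) In the rotated model we see $OS_wO^\top$, where $S_w$ comes from \eqref{model} and is independent of $O$. Let $P_x$ be the eigenprojections of $S_w$. Given $S_w$, replace $O$ by $OR$, where $R$ is Haar on the group of orthogonal matrices commuting with $S_w$. This changes neither the law of $O$ nor the observed matrix. The mean of $Ru(t)u(t)^\top R^\top$ is $\sum_x\|P_xu(t)\|^2P_x/\mathrm{rank}\,P_x$, so
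\[
E\{\hat u^\top Ou(t)\}^2\le E\max_x\frac{\|P_xu(t)\|^2}{\mathrm{rank}\,P_x}.
\]
The right side tends to zero if $\mu_t$ has no atoms. By \eqref{key}, the only possible atom is at zero.

Suppose that $\mu_t(\{0\})>0$. Then $\mu(\{0\})>0$ by \eqref{key}, and $\mathrm i\eta\,g(\mathrm i\eta)\to\mu(\{0\})$ as $\eta\downarrow0$. Along this limit, $|\psi_g|\le|g|/|\mathrm{Im}\,g|$ stays bounded and $\psi_g\to-\chi$, where $\chi=1\{w\ne0\}$. With $\alpha_1=\alpha\int\chi\,d\nu$, we obtain
\[
\mu(\{0\})=1-\alpha_1>0,\qquad\mu_t(\{0\})=(1-\alpha_1)\langle\rho_t,(I+T_\chi)^{-1}\rho_t\rangle .
\]
The matrix $S_\chi$ has rank at most $\{\alpha_1+o_p(1)\}p$, so its limiting spectral law also has an atom at zero. The same formulas therefore hold for the weight $\chi$.

Let $Y_1$ consist of the columns of $Y$ with $w_j\ne0$. By \eqref{approx} and the standard bound for the corresponding columns of $Z$, the smallest singular value of $p^{-1/2}Y_1$ is w.h.p.\ at least $1-\sqrt{\alpha_1}-L\delta$. So $S_w$ and $S_\chi$ have the same null space, its dimension diverges, and the other eigenvalues of $S_\chi$ stay away from zero. Lemma~\ref{lem:res} for $\chi$ gives $\|P_0u(t)\|^2\to\mu_t(\{0\})$. Thus $\mu_{t,p}$, with its atom at zero removed, converges to a measure without atoms. This controls the terms with $x\ne0$, and the term with $x=0$ vanishes because $\mathrm{rank}\,P_0\to\infty$.
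\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(1)]
We use a conditional second moment argument, in the manner of \citet{PWBM} and \citet{BMVVX}. Let $\mathcal G$ be an event determined by the times and the scores. Given the times, let $\mathcal L$ be the likelihood ratio of the data given $(\xi,O)$ with respect to pure noise, and let $E_0$ denote expectation under pure noise. Then
\[
E[1_{\mathcal G}\{\hat u^\top Ou(t)\}^2]=E_0\big\langle\hat u\hat u^\top,\ E_{\xi,O}\{1_{\mathcal G}\mathcal L\,Ou(t)u(t)^\top O^\top\}\big\rangle .
\]
Let $(\xi',O')$ be an independent copy given the times, and put $R=O^\top O'$ and $F=\sum_j\xi_j\xi_j'u(t_j)u(t_j)^\top$. Then $E_0\mathcal L\mathcal L'=e^{\tr(RF)}$. Apply the Cauchy--Schwarz inequality and drop the indicator for the copy. The square of the last display is then at most
\[
E[1_{\mathcal G}\,e^{\tr(RF)}\{u(t)^\top Ru(t)\}^2].
\]
All moments of $u(t)^\top Ru(t)$ tend to zero. By H\"older's inequality, it suffices to find $q>1$ and an event $\mathcal G$ that holds w.h.p.\ such that $E1_{\mathcal G}e^{q\,\tr(RF)}=O(1)$.

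Choose $q>1$ with $q^5\alpha\Lopt<1$, and let $q'$ be its conjugate exponent. Put $F_1=U(\sum_j\xi_j\xi_j'\phi_j\phi_j^\top)U^\top$ and $F_2=F-F_1$. H\"older's inequality, and Lemma~\ref{lem:haar} with $k=r$ and $k=p$, give for large $p$
\[
E_Re^{q\,\tr(RF)}\le e^{\|\zeta\|^2/2},\qquad\zeta=p^{-1/2}\big(q^2\,\mathrm{vec}\,F_1,\ q\sqrt{3q'}\,\mathrm{vec}\,F_2\big).
\]
Given $\xi$ and the times, $\zeta$ is a centered Gaussian vector. Call its covariance $\Omega$. For a symmetric $r\times r$ matrix $A$ with $\|A\|_F=1$, and $a=\phi^\top A\phi$, the conditional variance of $p^{-1/2}\langle UAU^\top,F_1\rangle$ is
\[
p^{-1}\sum_i\sum_{l,k}\xi_i(t_{il})\,\xi_i(t_{ik})\,c(t_{il},t_{ik})\,a(t_{il})\,a(t_{ik}).
\]
The function $a$ is within $2\delta$ of $\langle\rho_t,JAJ^*\rho_t\rangle$. By the law of large numbers in a fixed dimension, the variance is w.h.p.\ at most $\alpha\Lopt+L\delta$, uniformly in $A$. The conditional means of $\|F_1\|_F^2$ and $\|F_2\|_F^2$ are at most $\|C\|\sum_j\xi_j^2$ and $4\delta^2\|C\|\sum_j\xi_j^2$. Hence, for small $\delta$, the event $\mathcal G=\{\|\Omega\|\le1/q,\ \tr\,\Omega\le L\}$ holds w.h.p. On this event $E_{\xi'}e^{\|\zeta\|^2/2}=\det(I-\Omega)^{-1/2}\le e^{Lq'/2}$.
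\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(2)]
We show that the maximum in \eqref{global} stays below one for pure noise, and is nearly one or larger in the presence of the signal. The use of Lehner's formula for such a comparison follows \citet{BCSH}.

\emph{Step 1: a positive eigenfunction.} A maximizer $A\succeq0$ in \eqref{Lopt} is an eigenvector of that quadratic form. So the continuous function $a_0(t)=\langle\rho_t,A\rho_t\rangle\ge0$ satisfies
\begin{equation}\label{perron}
\Lopt\,a_0(t)=\frac1mE\sum_{l,k}\rho(t,t_{1l})^2c(t_{1l},t_{1k})^2a_0(t_{1k}),
\end{equation}
and it is not $\nu$-almost everywhere zero. Under the irregular design, the terms with $l=k$ show that its zero set is open. That set is also closed, so it is empty. Under the common design, $a_0(t_l)=0$ implies $\sum_kc(t_l,t_k)^2a_0(t_k)=0$, so such grid points contribute nothing to \eqref{perron}. We discard them, which preserves \eqref{perron} and the product $\alpha\Lopt$. In both cases $a_0$ is now bounded below on the support of $\nu$.

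\emph{Step 2: a monotone system.} Let $d_j$ be the $j$th column of $C^{1/2}$, so that $\|d_j\|^2=\lambda_j$. For $a,b\in\real^N$ put
\begin{align*}
B(b)&=p^{-1}\sum_jb_j\phi_j\phi_j^\top, & \Phi(b)_j&=1-\phi_j^\top\{I+B(b)\}^{-1}\phi_j,\\
Q(a)&=\sum_ja_jd_jd_j^\top, & \Psi(a)_j&=\lambda_j-d_j^\top\{I+Q(a)\}^{-1}d_j .
\end{align*}
We use $\Phi$ and $\Psi$ only where $I+B(b)\succ0$ and $I+Q(a)\succ0$. There they are nondecreasing in the coordinatewise order, with $\Phi\le1$ and $\Psi\le\lambda=(\lambda_j)$. Call $(a,b)$ a subsolution if $a\le\Phi(b)$ and $b\le\Psi(a)$. Iterating $(a,b)\mapsto(\Phi(b),\Psi(a))$ from $(1,\lambda)$ gives a decreasing nonnegative sequence. Its limit $(a^*,b^*)$ is a fixed point that depends only on the times. By induction, it dominates every subsolution.

Let $\beta=(\alpha\Lopt)^{-1/2}<1$, $\bar a_j=a_0(t_j)$ and $\bar b_j=\beta\sum_kC_{jk}^2\bar a_k$. These vectors have entries bounded above and away from zero. For $M\succeq0$ we have $I-(I+M)^{-1}\succeq M-M^2$. With \eqref{perron} and the law of large numbers, this gives w.h.p.
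\[
\Psi(\varepsilon\bar a)\ge\varepsilon\bar b/\beta-L\varepsilon^2,\qquad
\Phi(\varepsilon\bar b)\ge\varepsilon(\bar a/\beta-L\delta)-L\varepsilon^2 .
\]
So there are $\varepsilon,\eta>0$, \emph{not depending on $\delta$}, such that for all small $\delta$, w.h.p.,
\begin{equation}\label{strict}
\Phi(\varepsilon\bar b)\ge\varepsilon\bar a+\eta,\qquad\Psi(\varepsilon\bar a)\ge\varepsilon\bar b+\eta,\qquad\text{and hence}\quad a^*\ge\eta .
\end{equation}

\emph{Step 3: the noise.} Identify $\real^{p\times r}$ with $\real^{pr}$, and let $B(b)$ act on it by right multiplication. Define $GV=p^{-1/2}\sum_j(y_j^\top V\phi_j)d_j$, and put $D_1=I+B(\lambda)$ and $D_2=I+Q(1)=I+C$. For a linear map $G':\real^{pr}\to\real^N$ write
\[
\mathcal N(G')=\|D_2^{-1/2}G'D_1^{-1/2}\|,\qquad X(G')=\begin{pmatrix}-D_1&G'^\top\\G'&-D_2\end{pmatrix}.
\]
The maximum in \eqref{global} is $\mathcal N(G)^2$. Since $D_1,D_2\succeq I$, for $x>0$ the bound $\lambda_{\max}\{X(G')\}\le x$ implies $\mathcal N(G')\le1+x$. Likewise, $\lambda_{\max}\{X(G')\}\ge-x$ implies $\mathcal N(G')\ge1-x$.

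The noise part of $G$ is $G_0=p^{-1/2}\sum_{j\le N,\,k\le p}\epsilon_{jk}d_je_{jk}^\top$. Here $e_{jk}\in\real^{pr}$ is the matrix whose $k$th row is $\phi_j^\top$ and whose other rows vanish. We condition on the times and the scores. The Gram matrix of the coefficients $p^{-1/2}d_je_{jk}^\top$ is block diagonal, with $m\times m$ blocks of entries $O(1/p)$. The map $\cS$ for $X(G_0)$ has blocks
\begin{gather*}
\cS(\Gamma)_{11}=B\big((d_j^\top\Gamma_{22}d_j)_j\big),\qquad
\cS(\Gamma)_{22}=Q\Big(\big(p^{-1}\textstyle\sum_ke_{jk}^\top\Gamma_{11}e_{jk}\big)_j\Big),\\
\cS(\Gamma)_{21}V=p^{-1}\sum_j\langle V\phi_j\phi_j^\top,\Gamma_{12}d_j\rangle\,d_j .
\end{gather*}
In particular Lemma~\ref{lem:free} applies, and $\|\cS(\Gamma)_{21}\|\le Lp^{-1/2}\|\Gamma\|$.

Let $q>1$ satisfy $q^2=1+\eta/\max(1,\sup\lambda)$. Let $\Gamma$ be block diagonal with blocks $\{I+B(\varepsilon\bar b)\}^{-1}$ and $\{I+Q(\varepsilon\bar a)\}^{-1}$. Then $EX(qG_0)+\Gamma^{-1}+q^2\cS(\Gamma)$ is block diagonal, with blocks
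\[
B\big(\varepsilon\bar b-\lambda+q^2\{\lambda-\Psi(\varepsilon\bar a)\}\big)
\quad\text{and}\quad
Q\big(\varepsilon\bar a-1+q^2\{1-\Phi(\varepsilon\bar b)\}\big).
\]
Both arguments are nonpositive by \eqref{strict}. Therefore
\begin{equation}\label{noise}
\mathcal N(G_0)\le1/q+o_p(1).
\end{equation}

\emph{Step 4: the signal.} Write $G^\phi=G_0+G_1$, where $G_1V=p^{-1/2}\sum_j\xi_j(\phi_j^\top U^\top V\phi_j)d_j$, and let $X=X(G^\phi)$. Suppose that the infimum in Lemma~\ref{lem:free} is below $-2\delta$. Take a matrix $\Gamma$ that witnesses this, and replace it by $(\Gamma^{-1}+\delta I)^{-1}$. Since $\cS$ preserves order, we then have $\|\Gamma\|\le1/\delta$ and $EX+\Gamma^{-1}+\cS(\Gamma)\preceq-\delta I$. Define
\[
a_j=1-p^{-1}\sum_ke_{jk}^\top\Gamma_{11}e_{jk},\qquad b_j=\lambda_j-d_j^\top\Gamma_{22}d_j .
\]
The off-diagonal block of $\cS(\Gamma)$ tends to zero, so for large $p$
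\[
H(a,b):=\begin{pmatrix}I+B(b)&-G_1^\top\\-G_1&I+Q(a)\end{pmatrix}\succeq\Gamma^{-1}+\frac\delta2I .
\]
Hence $\Gamma\succeq H(a,b)^{-1}$. The diagonal blocks of this inverse dominate $\{I+B(b)\}^{-1}$ and $\{I+Q(a)\}^{-1}$, so $(a,b)$ is a subsolution. Consequently $H(a^*,b^*)\succeq H(a,b)\succeq(\delta/2)I$.

We show that the last inequality fails w.h.p. Write $B=B(b^*)$, $Q=Q(a^*)$ and $\xi=C^{1/2}\zeta$ with $\zeta\sim N(0,I_N)$. Take $V=U\{I-(I+B)^{-1}\}$. Then $\phi_j^\top U^\top V\phi_j=a_j^*$, so $\|V\|_F\ge\eta$ and $G_1V=p^{-1/2}Q\zeta$. At the vector $(V,(I+Q)^{-1}G_1V)$, the quadratic form of $H(a^*,b^*)$ equals
\[
\tr\{B^2(I+B)^{-1}\}-p^{-1}\zeta^\top Q^2(I+Q)^{-1}\zeta,
\]
where the trace is that of an $r\times r$ matrix. The first term is $p^{-1}\sum_jb_j^*\Phi(b^*)_j$. Given the times, the second has mean $p^{-1}\sum_ja_j^*\Psi(a^*)_j$ and variance $O(1/p)$. Both sums equal $p^{-1}\sum_ja_j^*b_j^*$. The form is thus $o_p(1)$, whereas the inequality would make it at least $\delta\eta^2/2$.

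It follows that $\lambda_{\max}(X)\ge-3\delta$ w.h.p. Since $\|G-G^\phi\|\le L\delta$ by \eqref{approx}, we conclude that $\mathcal N(G)\ge1-L\delta$ w.h.p.

\emph{Step 5: conclusion.} Normalize $\hat V$ by $\langle\hat V,D_1\hat V\rangle=1$. Then $\|\hat V\|_F\le1$, and $\hat v(t)=\hat V\phi(t)$ has norm at most one. As $\|D_2^{-1/2}C^{1/2}\|\le1$, Step 4 and \eqref{noise} give w.h.p.
\[
\Big[p^{-1}\sum_j\xi_j^2\{\hat v(t_j)^\top u(t_j)\}^2\Big]^{1/2}\ge\|D_2^{-1/2}(G-G_0)\hat V\|\ge1-1/q-L\delta .
\]
Replace $u$ by $U\phi$, at a cost of $L\delta$. The sum then depends on $\hat V$ only through the bounded $r\times r$ matrix $U^\top\hat V$, so the law of large numbers applies uniformly. Returning to $u$, we obtain w.h.p.
\[
\Big\{\alpha\int\lambda\,(\hat v^\top u)^2d\nu\Big\}^{1/2}\ge1-1/q-L\delta .
\]
Since $q$ does not depend on $\delta$, the right side is positive for small $\delta$. Finally, $|\hat u^\top u|\ge|\hat v^\top u|$.
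\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
After rescaling, the unit ball of $\cH$ consists of the restrictions of the unit ball of $\cH_\varrho$ to an interval of length $1/\ell$. By translation invariance and monotone convergence, $\Lker/(\lambda^2\ell)\to e(\varrho)\int\varrho^2$.

Let $\mathcal E$ be the map $A\mapsto a\in L^2[0,1]$ in \eqref{Lopt}. Then $\mathcal E\mathcal E^*$ is the integral operator with kernel $\rho^2$. The objective in \eqref{Lopt} is $\langle a,Da\rangle$, where $D$ is $\lambda^2I$ plus $m-1$ times the positive semidefinite operator with kernel $c^2$. Hence $\Lopt=\|D^{1/2}\mathcal E\mathcal E^*D^{1/2}\|$. The operator $\mathcal E\mathcal E^*/(\ell\int\varrho^2)$ is the compression to $[0,1]$ of an approximate identity, so it has norm at most one and converges strongly to $I$. Thus $\Lopt/(\ell\int\varrho^2)\to\|D\|=\lambda^2\{1+(m-1)\kappa\}$. This proves both limits.

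Write $\varrho(x)=\int e^{2\pi\mathrm i\omega x}\sigma(\omega)\,d\omega$, where $\sigma\ge0$ is even and belongs to $L^1\cap L^2$. The unit vectors of $\cH_\varrho$ are the real functions with Fourier transform $\hat f=h\sigma^{1/2}$, where $\|h\|_2=1$ and $h$ vanishes wherever $\sigma$ does. The sharp Hausdorff--Young inequality \citep{Bab,Beck} states that $\|f\|_4^4\le\{4/(3\sqrt3)\}\|\hat f\|_{4/3}^4$. Equality holds exactly for Gaussian functions \citep{Lieb}. By H\"older's inequality and Plancherel's theorem,
\begin{equation}\label{holder}
\|h\sigma^{1/2}\|_{4/3}^4\le\|h\|_2^4\,\|\sigma^{1/2}\|_4^4=\int\sigma^2d\omega=\int\varrho^2dx .
\end{equation}
This proves \eqref{bab}. If $\varrho$ is Gaussian, then $h_0=\sigma/\|\sigma\|_2$ gives equality in both steps.

Conversely, suppose that equality holds in \eqref{bab}, and take a maximizing sequence $h_k$. Since $\|f\|_4^4=\|\hat f*\hat f\|_2^2$, we may replace $h_k$ by $|h_k|$. The sequence is asymptotically extremal in \eqref{holder}, which means that $\int h_k^{4/3}h_0^{2/3}\to1$. Uniform convexity of $L^{3/2}$ gives $h_k^{4/3}\to h_0^{4/3}$ in that space, and so $h_k\to h_0$ in $L^2$. Therefore $\sigma^{3/2}$ is an extremal of the Hausdorff--Young inequality. Being even and nonnegative, it is a centered Gaussian, and so is $\varrho$.

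For the last claim, take $\sigma(\omega)=b_\varepsilon|\omega|^{-1/2}1\{\varepsilon<|\omega|<1\}$, with $b_\varepsilon$ the normalizing constant. Unit vectors satisfy $\int|\omega|^{1/2}|\hat f|^2\le b_\varepsilon$, so the Sobolev embedding $\dot H^{1/4}(\real)\subset L^4(\real)$ gives $\int f^4\le Lb_\varepsilon^2$. Since $\int\sigma^2=2b_\varepsilon^2\log(1/\varepsilon)$, we have $e(\varrho)\to0$ as $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Let $A\succeq0$ attain \eqref{Lopt}. From $c(s,t)^2\le\lambda(s)\lambda(t)$ and the Cauchy--Schwarz inequality, $\Lopt\le m\int\lambda^2a^2d\nu$. Let $f\sim N(0,A)$ in $\cH$, so that $f(t)\sim N(0,a(t))$. Then
\[
3\int\lambda^2a^2d\nu=E\int\lambda^2f^4d\nu\le\Lker\,E\|f\|_{\cH}^4=\Lker\{(\tr A)^2+2\}\le(r+2)\Lker .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ou}]
Here $\int\varrho^2=1$ and $\|f\|^2_{\cH_\varrho}=(\|f\|_2^2+\|f'\|_2^2)/2$. The inequality of \citet{Nagy} states that $\int f^4\le3^{-1/2}\|f'\|_2\|f\|_2^3$. On the unit sphere, the right side is largest when $\|f\|_2^2=3/2$, where it equals $3/4$. The function $f=(\sqrt3/2)\,\mathrm{sech}$ attains this value.

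Put $x=(s-t)/\ell$. The given weight has $\psi_1(x)=(1+k)\,\mathrm{sech}^2(kx)/(2\bar\alpha\lambda)$, and so
\[
\bar\alpha\int_\real\psi_1^2\,dx=\frac{(1+k)^2}{3k\bar\alpha\lambda^2}.
\]
The nonzero spectrum of $T_\psi$ is that of the positive kernel $\bar\alpha\lambda\,\psi(x)^{1/2}e^{-|x-y|}\psi(y)^{1/2}$ on the rescaled interval. By the Perron--Frobenius theorem, its top eigenvalue is simple and is the only one with a positive eigenfunction. As $\ell\to0$, it increases to the top eigenvalue on $\real$.

The function $f(x)=\mathrm{sech}^{1/k}(kx)$ solves $f-f''=2\bar\alpha\lambda\psi_1f$, which is equivalent to $f=\bar\alpha\lambda\,\varrho*(\psi_1f)$. So the top eigenvalue on $\real$ equals one at $\gamma=1$. If $\bar\alpha\int\psi_1^2<1$, a fixed $\gamma$ slightly above one shows that $\tau_+>1$ for small $\ell$. If $\bar\alpha\int\psi_1^2>1$, a fixed $\gamma$ slightly below one shows that $\tau_+<1$ for small $\ell$. Theorem~\ref{thm:acc} completes the proof.
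\end{proof}

\end{document}
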